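# Restarted alternating I-divergence minimization for factor analysis: global convergence at a dimension-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating minimization algorithm of Finesso and Spreij fits a model $HH^\top+D$ with $k$ factors to a covariance matrix. It decreases the I-divergence, but may stop far above the global minimum $F^*$. We add to each iteration one random restart, of essentially cubic cost. For every positive definite input and every $\epsilon>0$, the divergence then decreases geometrically, in expectation, to the level $(1+\epsilon)F^*+\epsilon$. The rate depends on $k$ and $\epsilon$ only, and not on the dimension or the conditioning of the input. Almost surely all limit points are global minimizers. The optimal $D$ may be singular.

## 1. Introduction

Factor analysis (FA) explains the dependence among the $n$ components of a random vector $Y$ by $k<n$ latent variables. It postulates
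$$Y=HX+\xi,$$
where $X$ has identity covariance and $\xi$ is independent of $X$, with diagonal covariance $D$. A given covariance matrix $S$ is seldom of the resulting form $HH^\top+D$. One therefore looks for the model closest to $S$ in I-divergence. For a sample covariance this is Gaussian maximum likelihood estimation.

Finesso and Spreij (2008, 2016) lifted this problem to the joint laws of $(Y,X)$ and derived an alternating minimization algorithm. Their main result says that the divergence decreases and that interior limit points solve the likelihood equations. The guarantees for the EM algorithm (Rubin and Thayer, 1982) and for the method of Khamaru and Mazumder (2019) also concern stationarity. The likelihood equations can, however, have many solutions (Gross et al., 2017).

Global results are scarcer. Dagan, Kandiros and Daskalakis (2022) prove global convergence of EM for one factor when the model is exact. Fukasaku et al. (2024) solve the likelihood equations by computer algebra. Tunçel, Vavasis and Xu (2022) show that the exact decomposition problem is polynomial for fixed $k$ and NP-hard in general. The closest approximation result in the literature known to us concerns the Frobenius norm. Under boundedness assumptions, Musco, Musco and Woodruff (2021) reach relative error $\epsilon$, plus an exponentially small additive error, in time $n^{O(k/\epsilon^2)}2^{O(k^2/\epsilon^2)}$.

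We replace stationarity by a quantitative global guarantee. Let $F_t$ be the divergence after $t$ iterations of the restarted algorithm. We prove that
$$\mathbb E\big(F_t-(1+\epsilon)F^*-\epsilon\big)_+\le(1-p)^tF_0,\qquad p=\exp(-\mathrm{poly}(k/\epsilon)),\tag{1.1}$$
for every $S>0$, every starting point with $D_0>0$, and all $\epsilon\in(0,1]$ simultaneously. No goodness of fit, identifiability or spectral gap is assumed. The result is an approximation scheme whose cost is cubic in $n$ up to logarithmic factors, whatever $k$ and $\epsilon$ are.

The restart adapts several known ideas.

- Its first stage balances ridge leverage scores, in the spirit of Lewis weights (Cohen and Peng, 2015).
- Its second stage is a form of adaptive sampling (Deshpande and Vempala, 2006). Combining sampling with a bounded number of guesses is familiar from clustering (Kumar, Sabharwal and Sen, 2010), and our determinant argument resembles the analysis of greedy volume maximization (Çivril and Magdon-Ismail, 2009).
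- Its third stage uses subspace enumeration (Kolla, 2011) and the sparsity induced by an $\ell_1$ penalty.

Section 2 poses the problem and recalls the existing algorithm. Section 3 treats the minimization over $H$ alone. The restart is constructed in Section 4, and the main theorem is proved in Section 5. Standard inequalities and the proofs of the technical results are placed in the Appendix.

## 2. Problem statement

Let $\phi(x)=x-1-\log x$. The I-divergence between zero mean normal laws with covariances $A,B>0$ is
$$\mathcal I(A\|B)=\tfrac12\operatorname{tr}\phi(B^{-1/2}AB^{-1/2}).$$

**Problem 2.1.** Given $S>0$ of size $n\times n$ and $1\le k<n$, minimize
$$F(H,D)=\mathcal I(S\|HH^\top+D)$$
over $H\in\mathbb R^{n\times k}$ and diagonal $D\ge0$ with $HH^\top+D>0$.

Since $\phi$ tends to infinity at $0$ and at $\infty$, the sublevel sets of $F$ are compact. Hence the minimum $F^*$ is attained.

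We write $\Delta(M)$ for the diagonal part of $M$. For diagonal matrices, $\vee$ is the entrywise maximum and $\|\cdot\|_1$ is the sum of the absolute entries. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Singular values $\sigma_j(\cdot)$ are in decreasing order, and $\log_+=\max(\log,0)$.

**Algorithm 2.2** (Finesso and Spreij, 2008, Algorithm 5.1). Given $(H,D)$, put $\Sigma=HH^\top+D$ and
$$R=I-H^\top\Sigma^{-1}H+H^\top\Sigma^{-1}S\Sigma^{-1}H.$$
The update is
$$H_+=S\Sigma^{-1}HR^{-1/2},\qquad D_+=\Delta(S-H_+H_+^\top).$$

We use two of its properties, from Propositions 4.4, 4.7, 5.4 and Remark 4.8 of that paper. If $D>0$, the update is well defined and
$$D_+>0,\qquad F(H_+,D_+)\le F(H,D).\tag{2.1}$$

**Remark 2.3.** Algorithm 2.2 by itself satisfies no bound like (1.1). Take $k=1$, $0<a<b<1$ and
$$S=\begin{pmatrix}1&a\\a&1\end{pmatrix}\oplus\begin{pmatrix}1&b\\b&1\end{pmatrix}.$$
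The pair $H=(\sqrt a,\sqrt a,0,0)^\top$, $D=\operatorname{diag}(1-a,1-a,1,1)$ is an interior fixed point. Its divergence $-\frac12\log(1-b^2)$ is unbounded as $b\to1$. Fitting the other block shows that $F^*\le-\frac12\log(1-a^2)$.

## 3. Partial minimization

For fixed $D>0$ the optimal $H$ is classical (Jöreskog, 1967). Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $D^{-1/2}SD^{-1/2}$, with orthonormal eigenvectors $z_1,\dots,z_n$. Put
$$H(D)=D^{1/2}\Big(\sqrt{(\lambda_1-1)_+}\,z_1,\dots,\sqrt{(\lambda_k-1)_+}\,z_k\Big),\qquad f(D)=F(H(D),D).$$

**Proposition 3.1.** The matrix $H(D)$ minimizes $F(\cdot,D)$, and $f$ is continuous. Put
$$L=H(D)H(D)^\top,\qquad C=S-L,\qquad E=C-D.$$

(a) We have $C>0$. For every diagonal $D'>0$,
$$f(D')\le F(H(D),D')\le\mathcal I(C\|D'),$$
with equalities at $D'=D$.

(b) There is an orthogonal projection $P$ such that $Q=D^{-1/2}PD^{1/2}$ satisfies $LQ=L$ and $EQ=0$.

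(c) If $D\le KI$ and $f(D)\le T$ with $T\ge1$, then $\|E\|_F\le8KT$ and $\sigma_j(E)\le K(1+8T/j)$ for all $j$.

*Proof.* See Appendix B. ∎

The next lemma bounds the price of increasing $D$.

**Lemma 3.2.** Let $0<D\le D'$, $\Sigma=HH^\top+D$ and $\Sigma'=HH^\top+D'$. Then
$$2F(H,D')-2F(H,D)\le\log\frac{\det\Sigma'}{\det\Sigma}\le\sum_i\log\frac{D'_{ii}}{D_{ii}}.$$

*Proof.* The first inequality follows from $\operatorname{tr}(\Sigma'^{-1}S)\le\operatorname{tr}(\Sigma^{-1}S)$. For the second, put $G=(D'-D)^{1/2}$. Then $\det\Sigma'/\det\Sigma=\det(I+G\Sigma^{-1}G)$, and $\Sigma^{-1}\le D^{-1}$. ∎

## 4. Construction of the restart

By Proposition 3.1 it suffices to propose a matrix $D$. The construction takes as input an integer $l\ge1$ and a number $T\ge2F^*+2$. We set
$$\alpha=\frac1{60kl},\qquad\Lambda=\frac6\alpha,\qquad K=\Big(\frac{30k}\alpha\Big)^2=(1800k^2l)^2.\tag{4.1}$$

For the analysis only, we fix a *reference model* $(H^\circ,D^\circ)$ with
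$$C^\circ:=S-H^\circ H^{\circ\top}>0,\qquad D^\circ=\Delta(C^\circ),\qquad F(H^\circ,D^\circ)\le F^*+\alpha k.\tag{4.2}$$
Such a model exists even if all minimizers have singular $D$. By continuity there is $D>0$ with $f(D)\le F^*+\alpha k$. Take $H^\circ=H(D)$ and use Proposition 3.1(a), noting that $\Delta(C)$ minimizes $\mathcal I(C\|\cdot)$ over diagonal matrices. Observe that $2F(H^\circ,D^\circ)\le T$.

### 4.1. A lower bound for $D$

For $U=\operatorname{diag}(u_1,\dots,u_n)>0$ define $\tau_i=u_i\big((S+U)^{-1}\big)_{ii}$.

**Algorithm 4.1.** Start from $u_i=\alpha/(S^{-1})_{ii}$. As long as some $\tau_i$ is less than $\alpha$, double the corresponding $u_i$.

Let $\kappa=\max_iS_{ii}(S^{-1})_{ii}$. This is at most the condition number of $S$.

**Proposition 4.2.** Algorithm 4.1 stops after at most $n(2+\log_2\kappa)$ doublings. For its output $U$, the matrix $\bar D=D^\circ\vee U$ satisfies

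(a) $F(H^\circ,\bar D)\le F(H^\circ,D^\circ)+24\alpha kT$;

(b) $\sum_i\log_+\big(\bar D_{ii}/(\Lambda u_i)\big)\le4T/\alpha$.

*Proof.* See Appendix B. ∎

Part (a) says that the constraint $D\ge U$ costs little, which disposes of singular $D$. Part (b) says that $U$ is not much too small in total. Individual entries may still be too small by a factor exponential in $T$. The next stage corrects this.

### 4.2. Locating $D$ up to a constant factor

We condition $Y$ on $2k$ noisy observations of its components. Both the components and the noise levels are drawn at random.

**Algorithm 4.3.** Put $S^{(1)}=S$. For $s=1,\dots,2k$ do the following.

1. Put $v_i^{(s)}=S^{(s)}_{ii}$ and $a_i=\log\big(v_i^{(s)}/(\Lambda u_i)\big)$. Define $\nu(\theta)=\sum_i(a_i-\theta)_+$.
2. Draw $m$ uniformly from $\{1,\dots,\Lambda^2\}$. Let $\theta_s$ be the unique solution of $\nu(\theta_s)=m\alpha T$.
3. Draw an index $j=j_s$ with probability $(a_j-\theta_s)_+/\nu(\theta_s)$.
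4. Put $\gamma_s=v_j^{(s)}e^{-\theta_s}$ and
$$S^{(s+1)}=S^{(s)}-\frac{S^{(s)}e_je_j^\top S^{(s)}}{v_j^{(s)}+\gamma_s}.$$

Return $W=U\vee\big(\Delta(S^{(2k+1)})/(8k\Lambda^2)\big)$.

Write $f_W=\min\{f(D):W\le D\le KW\}$.

**Proposition 4.4.** With probability at least $\Lambda^{-8k}$ we have $f_W\le F^*+27\alpha kT$.

*Proof.* See Appendix B. ∎

### 4.3. Minimization over a box

The divergence is invariant under a rescaling of the variables. We may therefore replace $S$ by $W^{-1/2}SW^{-1/2}$, and describe the last stage for $W=I$. Its output is scaled back at the end. Let $[x]$ be the point of the interval $[1,K]$ nearest to $x$.

**Algorithm 4.5.**

1. Put $B=S-I$ and $q=\min(n,4K^2)$. Let the columns of $V$ be orthonormal eigenvectors of $B$ for the $q$ eigenvalues of largest modulus.
2. Draw a symmetric $q\times q$ matrix $\Theta$ whose entries on and above the diagonal are independent and uniform on $[-9KT,9KT]$. Put $\hat L=V(V^\top BV-\Theta)V^\top$. Define the diagonal matrix $\hat D$ by $\hat D_{ii}=[S_{ii}-\hat L_{ii}]$.
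3. If $T\ge K^2$, return $D'=\hat D$.
4. Otherwise put $\hat B=S-\hat D$ and $\omega_i=\big(\hat B^2(I+\hat B^2)^{-1}\big)_{ii}$. Let $J$ consist of the $\min(n,K^{17})$ indices with the largest $\omega_i$. Obtain $D'$ from $\hat D$ by redrawing the entries indexed by $J$, independently and uniformly on $[1,K+1]$. Return $D'$.

**Proposition 4.6.** Suppose that $f_W\le T-1$. Then $f(D')\le f_W+\alpha T$ with probability at least $\exp(-K^{18}/2)$.

*Proof.* See Appendix B. ∎

In all these algorithms, ties are broken by any fixed measurable rule.

## 5. Alternating minimization with restarts

### 5.1. The algorithm

Choose any $H_0$ and any diagonal $D_0>0$, and write $F_t=F(H_t,D_t)$.

**Algorithm 5.1.** Given $(H_t,D_t)$, do the following.

1. Draw an integer $l\ge1$ with probability $2^{-l}$, and put $T=2F_t+2$.
2. Run Algorithms 4.1, 4.3 and 4.5 to obtain $D'$.
3. Of $(H_t,D_t)$ and $(H(D'),D')$, keep the pair with the smaller divergence.
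4. Apply one update of Algorithm 2.2 to that pair, and call the result $(H_{t+1},D_{t+1})$.

The algorithm has no accuracy parameter, and the restart depends on the current model only through the number $F_t$.

We count operations in exact real arithmetic, with elementary functions and random draws at unit cost. Each doubling in Algorithm 4.1 is a rank one update of an inverse. One iteration thus takes $O(n^3\log(2\kappa))$ operations and a bounded number of symmetric eigendecompositions, uniformly in $k$ and $l$.

### 5.2. Asymptotic properties

**Theorem 5.2.** Let $S>0$ and $1\le k<n$ be arbitrary. For $0<\epsilon\le1$ put
$$p=\exp\big(-(5400k^2/\epsilon)^{36}\big).$$
Algorithm 5.1 has the following properties.

(a) For all $t$, $D_t>0$ and $F_{t+1}\le F_t$.

(b) For all $\epsilon\in(0,1]$ and all $t$,
$$\mathbb E\big(F_t-(1+\epsilon)F^*-\epsilon\big)_+\le(1-p)^tF_0.$$

(c) If $0<\delta<1$ and $t\ge p^{-1}\log_+\big(F_0/(\epsilon\delta)\big)$, then with probability at least $1-\delta$,
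$$F_t\le(1+\epsilon)F^*+2\epsilon.$$

(d) Almost surely $F_t\to F^*$, the iterates are bounded, and every limit point $(H,D)$ is a global minimizer of Problem 2.1. Whether or not $D$ is singular, it solves the likelihood equations
$$H=S(HH^\top+D)^{-1}H,\qquad D=\Delta(S-HH^\top).$$

*Proof.* (a) This follows from step 3 and (2.1).

(b) Put $l_0=1+\lceil1/\epsilon\rceil\le3/\epsilon$, and let $\alpha,\Lambda,K$ correspond to $l=l_0$. Condition on the first $t$ iterations. Then $T=2F_t+2$ is an admissible input for Section 4.

If $l=l_0$ is drawn and the event of Proposition 4.4 occurs, then
$$f_W\le F^*+\tfrac{27}{60}T\le T-1,$$
so Proposition 4.6 applies. Hence, with conditional probability at least
$$2^{-l_0}\Lambda^{-8k}e^{-K^{18}/2}\ge2e^{-K^{18}}\ge2p,$$
we have
$$F_{t+1}\le f(D')\le F^*+28\alpha kT\le F^*+\frac{F_t+1}{l_0}.\tag{5.1}$$

Let $y=(1+\epsilon)F^*+\epsilon$. Since $y+1=(1+\epsilon)(F^*+1)$ and $l_0\ge1+1/\epsilon$, we have $F^*+(y+1)/l_0\le y$. Thus (5.1) implies
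$$(F_{t+1}-y)_+\le\tfrac12(F_t-y)_+.$$
In all other cases $(F_t-y)_+$ does not increase, by (a). Its conditional expectation therefore contracts by the factor $1-p$ at every iteration.

(c) Apply Markov's inequality to (b).

(d) By (a) the sequence $F_t$ has a limit. Applying (b) with $\epsilon=1,\frac12,\frac13,\dots$ shows that this limit is $F^*$ almost surely. The iterates stay in a compact sublevel set, so their limit points are minimizers. At a minimizer the gradient in $H$, which equals $\Sigma^{-1}H-\Sigma^{-1}S\Sigma^{-1}H$ with $\Sigma=HH^\top+D$, vanishes. This is the first equation. The second holds for every iterate with $t\ge1$ and passes to the limit. ∎

**Corollary 5.3.** Start from $H_0=0$ and $D_0=\Delta(S)$. With probability at least $1-\delta$, a model with divergence at most $(1+\epsilon)F^*+2\epsilon$ is reached within
$$e^{O((k^2/\epsilon)^{36})}\,\log\big(2n\log(2\kappa)/\delta\big)$$
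iterations.

*Proof.* The $i$-th Cholesky pivot of $S$ is at least $1/(S^{-1})_{ii}\ge S_{ii}/\kappa$. Hence
$$F_0=\tfrac12\log\Big(\prod_iS_{ii}\Big/\det S\Big)\le\tfrac n2\log\kappa.$$
Now use Theorem 5.2(c). ∎

**Remark 5.4.** Restarts drawn from a fixed positive density would also give (d). The substance of the theorem is that the rate in (b) does not depend on $n$ or $S$. The update in step 4 enters the rate only through (2.1), so (a)–(c) also hold with EM in its place.

**Remark 5.5.** The constants have not been optimized, and the bound on $p$ is far too small to predict practical running times. The guarantee is a relative one when $F^*$ is bounded away from zero. We have not removed the additive term for $F^*$ close to zero.

## Appendix A. Some inequalities

The following facts are standard or elementary.

**(A1)** For $y>-1$, $\phi(1+y)\ge\frac14\min(|y|,y^2)$.

**(A2)** For $0<\alpha\le1$ and $\lambda>0$,
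$$\log\Big(1+\frac\alpha{2\lambda}\Big)\le\alpha+4\phi(\lambda).$$
For $\lambda\ge\frac12$ the left side is at most $\alpha$. For $\lambda<\frac12$ it is at most $\log(1/\lambda)\le4\phi(\lambda)$.

**(A3)** If $M=M_1+M_0$ and $\operatorname{rank}M_1\le r$, then $\sigma_{r+j}(M)\le\sigma_j(M_0)$. In particular, if $M_0,M_1\ge0$, the eigenvalues of $M$ other than the $r$ largest have sum at most $\operatorname{tr}M_0$. Also $\sigma_j(AMB)\le\|A\|\|B\|\sigma_j(M)$.

**(A4)** If $M>0$ and $A$ is an index set, then $(M^{-1})_{AA}\ge(M_{AA})^{-1}$.

**(A5)** We have $\|\Delta(M)\|_1\le\|M\|_*\le\sum_{i,j}|M_{ij}|$ and $\|M\|_*\le\operatorname{rank}(M)\|M\|$.

## Appendix B. Proofs of the technical results

**Proof of Proposition 3.1.** *Minimization over $H$.* For any $H$, the matrix $D^{-1/2}(HH^\top+D)D^{-1/2}$ has eigenvalues
$$\mu_1\ge\dots\ge\mu_k\ge1=\mu_{k+1}=\dots=\mu_n.$$
Von Neumann's trace inequality gives $2F(H,D)\ge\sum_j\phi(\lambda_j/\mu_j)$. This bound is smallest when $\mu_j=\max(\lambda_j,1)$ for $j\le k$, and $H(D)$ attains it. The resulting formula also shows that $f$ is continuous.

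The matrix $D^{-1/2}CD^{-1/2}$ has eigenvalues $\min(\lambda_j,1)$ for $j\le k$, and $\lambda_j$ for $j>k$. Hence $C>0$ and $f(D)=\mathcal I(C\|D)$.

With $H=H(D)$, consider the two lifted covariances
$$\begin{pmatrix}S&H\\H^\top&I\end{pmatrix},\qquad\begin{pmatrix}L+D'&H\\H^\top&I\end{pmatrix}.$$
Conditioning on the second block shows that their divergence is $\mathcal I(C\|D')$. Passing to the first marginal cannot increase it. This proves (a).

For (b), let $P$ project onto the range of $D^{-1/2}H(D)$. Then $LQ=L$. The matrix $E_0=D^{-1/2}ED^{-1/2}$ vanishes on that range, so $EQ=0$.

For (c), the eigenvalues $\eta_j$ of $E_0$ satisfy $\sum_j\min(|\eta_j|,\eta_j^2)\le8T$ by (A1). Hence $\sigma_j(E_0)\le\max(1,8T/j)$ and $\|E_0\|_F^2\le(8T)^2$. Now use $E=D^{1/2}E_0D^{1/2}$. ∎

**Proof of Proposition 4.2.** *The lower bound.* Initially all $\tau_i\le\alpha$. Doubling $u_i$ at most doubles $\tau_i$ and does not increase any other $\tau_j$. By (A4), $\tau_i\ge u_i/(S_{ii}+u_i)$. So $u_i$ is doubled only while $u_i<2\alpha S_{ii}$, which gives the bound on the number of doublings. At termination,
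$$\alpha\le\tau_i\le2\alpha\quad\text{for all }i.\tag{B.1}$$
Below we write $\Sigma=H^\circ H^{\circ\top}+D^\circ$.

(a) Let $A=\{i:u_i>D^\circ_{ii}\}$ and $a=|A|$. We first show that $a\le2k$. Assume $a>k$, and put
$$N=U_{AA}^{-1/2}(S+U)_{AA}U_{AA}^{-1/2}.$$
By (4.2), $N$ is the sum of two nonnegative definite matrices, one of rank at most $k$ and one of trace at most $2a$. By (A3) its $a-k$ smallest eigenvalues have sum at most $2a$. The Cauchy–Schwarz inequality, (A4) and (B.1) now give
$$\frac{(a-k)^2}{2a}\le\operatorname{tr}N^{-1}\le\sum_{i\in A}\tau_i\le2\alpha a.$$
Since $\alpha<1/16$, it follows that $a\le2k$.

Let $U_A$ be the $n\times n$ diagonal matrix that equals $U$ on $A$ and vanishes elsewhere. By (A1) and $2\mathcal I(S\|\Sigma)\le T$, we have $S\le5T\Sigma$. Also $U\le\Sigma+U_A$. Therefore $S+U\le6T\Sigma+U_A$.

Denote by $\mu_j\ge0$ the eigenvalues of $U_A(6T\Sigma)^{-1}$. Then
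$$\sum_j\frac{\mu_j}{1+\mu_j}=\operatorname{tr}\big(U_A(6T\Sigma+U_A)^{-1}\big)\le\sum_{i\in A}\tau_i\le4\alpha k<\tfrac12.$$
Thus every $\mu_j\le1$, and $\sum_j\mu_j\le8\alpha k$. As $D^\circ\le\bar D\le D^\circ+U_A$, Lemma 3.2 yields
$$2F(H^\circ,\bar D)-2F(H^\circ,D^\circ)\le\log\det(I+U_A\Sigma^{-1})\le6T\sum_j\mu_j\le48\alpha kT.$$

(b) Only the indices in $A'=\{i:D^\circ_{ii}>\Lambda u_i\}$ contribute to the sum. Let $U'$ equal $\frac\alpha2D^\circ$ on $A'$ and $U$ elsewhere.

The polynomial $\det(S+U)$ in $u_1,\dots,u_n$ has positive coefficients, namely principal minors of $S$. So $\log\det(S+U)$ is convex in $(\log u_1,\dots,\log u_n)$, and its gradient is $(\tau_1,\dots,\tau_n)$. Let $G$ be the diagonal matrix equal to $(D^\circ)^{1/2}$ on $A'$ and zero elsewhere. By convexity and (B.1),
$$\alpha\sum_{i\in A'}\log\frac{\alpha D^\circ_{ii}}{2u_i}\le\log\frac{\det(S+U')}{\det(S+U)}\le\log\det\Big(I+\frac\alpha2GS^{-1}G\Big).\tag{B.2}$$

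Put $M=\Sigma^{-1/2}S\Sigma^{-1/2}$. The matrix $\Sigma^{-1/2}G$ has norm at most $1$ and rank $|A'|$. By (A3), the nonzero eigenvalues of $GS^{-1}G$ are bounded, in order, by the $|A'|$ largest eigenvalues of $M^{-1}$. By (A2), the right side of (B.2) is then at most
$$\alpha|A'|+4\operatorname{tr}\phi(M)\le\alpha|A'|+4T.$$
Assertion (b) follows, because
$$\log\frac{\alpha D^\circ_{ii}}{2u_i}-1\ge\log\frac{D^\circ_{ii}}{\Lambda u_i}.\qquad∎$$

**Proof of Proposition 4.4.** *The random conditioning.* We define what it means for a round to succeed. Along successful rounds we construct diagonal matrices $\bar D=D^{(0)}\le D^{(1)}\le\dots$ such that
$$\sum_i\log\frac{D^{(s)}_{ii}}{D^{(s-1)}_{ii}}\le2\alpha T,\tag{B.3}$$
$$v_i^{(s)}\le\Lambda e^{\theta_s}D^{(s)}_{ii}\ \text{ for all }i,\qquad\gamma_s\ge D^{(s)}_{j_sj_s}.\tag{B.4}$$

*Step 1: one round.* Suppose that the rounds before $s$ have succeeded. Put
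$$x_i=\log\big(v_i^{(s)}/D^{(s-1)}_{ii}\big),\qquad b_i=\min(a_i,x_i),\qquad g(\theta)=\sum_i(b_i-\theta)_+.$$
Since $D^{(s-1)}\ge U$, we have $x_i-\log\Lambda\le b_i$. By Proposition 4.2(b) and (B.3),
$$0\le\nu(\theta)-g(\theta)\le\sum_i\log_+\frac{D^{(s-1)}_{ii}}{\Lambda u_i}\le\frac{4T}\alpha+4k\alpha T\le\frac{5T}\alpha.$$

Let $g_m$ be the value of $g$ at the point where $\nu=m\alpha T$. Because $b_i\le a_i$, we have $g_1\le\alpha T$ and $0\le g_{m+1}-g_m\le\alpha T$. For $m=\Lambda^2$ we have $g_m\ge31T/\alpha$. Hence the first $m$ with $g_m\ge\alpha T$ exists, and it satisfies $g_m\le2\alpha T$.

The round *succeeds* if this $m$ is drawn and $b_{j_s}>\theta_s$. Given this $m$, the latter event has probability at least $g_m/(m\alpha T)\ge\Lambda^{-2}$. So the round succeeds with conditional probability at least $\Lambda^{-4}$.

In that case put
$$D^{(s)}_{ii}=\max\big(D^{(s-1)}_{ii},\ v_i^{(s)}e^{-\theta_s}/\Lambda\big).$$
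The left side of (B.3) equals $\sum_i(x_i-\log\Lambda-\theta_s)_+\le g_m\le2\alpha T$. The first part of (B.4) holds by definition. The second follows from $x_{j_s}>\theta_s$ and $\Lambda\ge1$.

All $2k$ rounds succeed with probability at least $\Lambda^{-8k}$. We fix such an outcome for the rest of the proof.

*Step 2: an upper bound for the final variances.* Let $Y=H^\circ X+\xi$, where $X\sim N(0,I)$ and $\xi\sim N(0,C^\circ)$ are independent. Put
$$Z_s=Y_{j_s}/\sqrt{\gamma_s}+\zeta_s,\qquad s=1,\dots,2k,$$
with further independent standard normal variables $\zeta_s$. Then $S^{(s)}$ is the covariance of $Y$ given $Z_1,\dots,Z_{s-1}$. The covariance $\Xi$ of $(Z_1,\dots,Z_{2k})$ therefore satisfies
$$\det\Xi=\prod_{s=1}^{2k}(1+e^{\theta_s}).\tag{B.5}$$

For $r\ge s$, (B.4) and $D^{(s)}\le D^{(r)}$ give
$$\operatorname{Var}(Z_r\mid Z_1,\dots,Z_{s-1})=1+v^{(s)}_{j_r}/\gamma_r\le1+\Lambda e^{\theta_s}.$$
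Conditioning on $s-1$ variables subtracts from $\Xi$ a matrix of rank $s-1$. So (A3) yields
$$\sigma_s(\Xi)\le2k\Lambda(1+e^{\theta_s}).$$
We use this bound for $s\le k$.

Next, $\gamma_s\ge D^\circ_{j_sj_s}=\operatorname{Var}\xi_{j_s}$. Thus $\Xi$ is the sum of a matrix of rank at most $k$, contributed by $X$, and a covariance matrix of trace at most $4k$. Its $k$ smallest eigenvalues have sum at most $4k$, and hence product at most $4^k$. Comparing with (B.5), we obtain
$$\prod_{s=k+1}^{2k}(1+e^{\theta_s})\le(8k\Lambda)^k.$$
So $e^{\theta_s}\le8k\Lambda$ for some $s$. Write $v_i=S^{(2k+1)}_{ii}$. For that $s$, (B.4) gives
$$v_i\le v_i^{(s)}\le8k\Lambda^2D^{(2k)}_{ii}\quad\text{for all }i.\tag{B.6}$$

*Step 3: a lower bound for the final variances.* Let $c\in\mathbb R^{2k}$ and $x=\sum_s|c_s|$. We drop the contribution of $X$, and apply the triangle inequality in $L^2$ to that of $\xi$. This gives
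$$\operatorname{Var}\Big(Y_i-\sum_sc_sZ_s\Big)\ge\big(\sqrt{D^\circ_{ii}}-x\big)_+^2+\frac{x^2}{2k}\ge\frac{D^\circ_{ii}}{2k+1}.$$
Minimizing over $c$, we find
$$D^\circ_{ii}\le(2k+1)v_i\le24k^2\Lambda^2W_{ii}\le KW_{ii}.\tag{B.7}$$

*Step 4: conclusion.* Put $D^\dagger=D^\circ\vee W$. By (B.7), $W\le D^\dagger\le KW$. By (B.6), $\bar D\le D^\dagger\le D^{(2k)}$. Lemma 3.2, (B.3), Proposition 4.2(a) and (4.2) now give
$$f_W\le F(H^\circ,D^\dagger)\le F(H^\circ,\bar D)+2\alpha kT\le F^*+27\alpha kT.\qquad∎$$

**Proof of Proposition 4.6.** *Minimization over the box.* We take $W=I$. For $D$ in the box $I\le D\le KI$, the matrix $Q$ of Proposition 3.1(b) satisfies
$$\|Q\|\le\sqrt K,\qquad\|I-Q\|\le\sqrt K,\qquad0\le Q_{ii}\le1.\tag{B.8}$$

*Step 1: approximation of $L$.* Let $D$ minimize $f$ over the box, and let $L,C,E,Q$ be as in Proposition 3.1. Then
$$B=L+E+(D-I),\qquad L=\big(B-(D-I)\big)Q.$$
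Put $\Pi=VV^\top$. Suppose first that $q<n$, so that $q=4K^2\ge2k$. By (A3) and Proposition 3.1(c),
$$\|(I-\Pi)B\|=\sigma_{q+1}(B)\le K+\sigma_{q+1-k}(E)\le K(2+16T/q).$$
Consequently $\|(I-\Pi)L\|\le K^{3/2}(3+4T/K^2)$.

Write $L-\Pi L\Pi=(I-\Pi)L+\Pi L(I-\Pi)$. Both terms have rank at most $k$, and $2k=\alpha\sqrt K/15$. By (A5),
$$\|L-\Pi L\Pi\|_*\le\frac\alpha{15}(3K^2+4T).$$
If $q=n$ this holds trivially.

The entries of $\Theta^*=V^\top(B-L)V$ are bounded in modulus by $K+8KT\le9KT$. Each drawn entry of $\Theta$ lies within $\alpha T/(2q^2)$ of the corresponding entry of $\Theta^*$ with probability at least $\alpha/(36Kq^2)\ge K^{-6}$. All of them do so with probability at least $K^{-96K^4}$. Since $\hat L-\Pi L\Pi=V(\Theta^*-\Theta)V^\top$, we then have
$$\|\hat L-L\|_*\le\alpha\max(T,K^2).\tag{B.9}$$
We condition on such a $\Theta$ from now on.

*Step 2: approximation of $D$.* Up to an additive constant, $\mathcal I(C\|\operatorname{diag}(d))$ equals $\sum_ih_i(d_i)$, where
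$$h_i(d)=\tfrac12\Big(\frac{C_{ii}}d+\log d\Big),\qquad h_i'(d)=\frac{d-C_{ii}}{2d^2}.\tag{B.10}$$
By Proposition 3.1(a), $D$ also minimizes $\mathcal I(C\|\cdot)$ over the box. Hence $D_{ii}=[C_{ii}]$. On the other hand, $\hat D_{ii}=[C_{ii}+y_i]$ with $y_i=(L-\hat L)_{ii}$.

If these two numbers differ, every $d$ between them satisfies $d\ge1$ and $|d-C_{ii}|\le|y_i|$. Integrating (B.10) gives $h_i(\hat D_{ii})-h_i(D_{ii})\le|y_i|/2$. By (A5), (B.9) and Proposition 3.1(a),
$$\|\hat D-D\|_1\le\alpha\max(T,K^2),\qquad f(\hat D)\le f_W+\frac\alpha2\max(T,K^2).\tag{B.11}$$
This proves the proposition when $T\ge K^2$.

*Step 3: a sparse correction.* Assume now that $T<K^2$. Let $\tilde D$ minimize
$$f(\cdot)+K^{-2}\|\cdot-\hat D\|_1$$
over the box, and put $\Gamma=\tilde D-\hat D$. By the first part of (B.11), the minimum is at most $f_W+\alpha$. Since $f(\tilde D)\ge f_W$, we obtain
$$f(\tilde D)\le f_W+\alpha\le T,\qquad\|\Gamma\|_1\le\alpha K^2.$$
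We claim that $\Gamma_{ii}=0$ for all $i\notin J$.

From here on, $L,C,E,Q$ and $h_i$ refer to $\tilde D$. Then $\hat B=L+E+\Gamma$ and $\|E\|_F\le8K^3$.

By Proposition 3.1(a), $\tilde D_{ii}$ minimizes $h_i(d)+K^{-2}|d-\hat D_{ii}|$ over $[1,K]$. Suppose that $\Gamma_{ii}\ne0$. A move from $\tilde D_{ii}$ toward $\hat D_{ii}$ is feasible, so (B.10) gives
$$\operatorname{sign}(\Gamma_{ii})\,E_{ii}\ge2K^{-2}\tilde D_{ii}^2\ge2K^{-2}.$$

Consider the matrix
$$N=(I-Q)^\top\hat B=E+(I-Q)^\top\Gamma,$$
where the second equality is Proposition 3.1(b). By (B.8), $\|N\|\le9K^3$. Moreover, the two terms of $N_{ii}=E_{ii}+(1-Q_{ii})\Gamma_{ii}$ do not have opposite signs. Hence $|N_{ii}|\ge2K^{-2}$.

With $z=(I-Q)e_i$ we have $N_{ii}=z^\top\hat Be_i$ and $\hat Bz=N^\top e_i$. The Cauchy–Schwarz inequality gives
$$4K^{-4}\le N_{ii}^2\le\big(z^\top(I+\hat B^2)z\big)\,\omega_i\le(K+81K^6)\,\omega_i.$$
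So $\omega_i\ge K^{-10}/21$ whenever $\Gamma_{ii}\ne0$. On the other hand, by (A3),
$$\sum_i\omega_i=\sum_j\frac{\sigma_j(\hat B)^2}{1+\sigma_j(\hat B)^2}\le k+\|E+\Gamma\|_F^2\le82K^6.$$
At most $1722K^{16}<K^{17}$ indices can therefore satisfy $\omega_i\ge K^{-10}/21$. They all belong to $J$, and the claim follows.

*Step 4: conclusion.* With conditional probability at least $K^{-19K^{17}}$, every redrawn entry $D'_{ii}$ falls in $[\tilde D_{ii},\tilde D_{ii}+K^{-18}]$. Outside $J$, the matrices $D'$ and $\tilde D$ agree. By Lemma 3.2 and $T\ge2$,
$$f(D')\le f(\tilde D)+\frac1{2K}\le f_W+2\alpha\le f_W+\alpha T.$$
The total probability is at least $K^{-96K^4-19K^{17}}$. This exceeds $\exp(-K^{18}/2)$, because $K\ge1800^2$. ∎
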